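\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\st}{\;:\;}

\begin{document}

\title{Computing Dual Bounds in Stochastic Mixed-Integer Programming in a
Number of Iterations Linear in the Length of Their Shortest Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized primal-dual algorithm that computes lower bounds for a
bounded stochastic mixed-integer program. Like Frank-Wolfe progressive hedging,
it solves one mixed-integer linear subproblem per scenario in each iteration
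and always returns a valid bound. Unlike that method, it is not limited by the
Lagrangian duality gap. We measure it against \emph{certificates}: families of
functions, taken from a fixed finite dictionary, that prove a bound. Lagrangian
multipliers, sets of optimality cuts and, for binary first stages,
branch-and-bound trees all give certificates. On every two-stage instance, the
algorithm reaches the value of every certificate in an expected number of
iterations linear in the certificate's bit length. For $H+1$ stages with
Markovian uncertainty, a variant solves one subproblem per node in each
iteration. It comes within $\epsilon$ of that value, in expectation, after
$O(H\Delta\bar B/\epsilon)$ iterations, where $\Delta$ bounds the dictionary
functions and $\bar B$ is the expected length of the certificate along one
path. For two stages, no deterministic method improves these worst-case bounds
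by more than a factor logarithmic in the number of scenarios. The results count
subproblem solves, not time. Each subproblem carries polynomially many sampled
functions, and the sampling uses an NP oracle that never sees the scenario
models.
\end{abstract}

\section{Introduction}\label{SecIntro}

A stochastic mixed-integer program (SMIP) describes discrete and continuous
decisions that are taken while uncertain data are gradually revealed. When each
scenario is itself a large model, the program is solved by decomposition. A
coordinator repeatedly asks each scenario to solve a mixed-integer linear
program (MILP), and assembles the answers into a lower bound. This paper asks
how many such rounds a given instance really needs, and gives one algorithm
whose number of rounds is governed by the shortest proof of the bound.

With a finite scenario set $\SC$ and probabilities $p_s>0$, a two-stage SMIP is
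\begin{equation}\label{EqSMIP}
\zeta^{SMIP}:=\min_{x\in X}\ \sum_{s\in\SC}p_sQ_s(x),
\end{equation}
where $X\subset\R^n$ is a bounded mixed-integer set and
\[
Q_s(x):=c^\top x+\min_y\{q_s^\top y\st W_sy=d_s-T_sx,\ y\in Y_s\}.
\]
Giving each scenario its own copy of $x$ and dualizing the agreement of the
copies leads to the bounds
\begin{equation}\label{EqLag}
\phi(\omega):=\sum_{s\in\SC}p_s\min_{x\in X}\{Q_s(x)+\omega_s^\top x\},
\qquad \sum_{s\in\SC}p_s\omega_s=0 .
\end{equation}
The best of them is the Lagrangian dual value $\zeta^{LD}$.

Progressive hedging (PH)~\cite{RW} produces such bounds~\cite{Gade}, but on
mixed-integer problems they need not approach $\zeta^{LD}$. Boland et
al.~\cite{FWPH} repaired this with a Frank-Wolfe step. Their method, FW-PH,
solves one MILP per scenario in each iteration, needs no inner loop, and obtains
a valid bound from the same solve. Other ways to compute $\zeta^{LD}$ continue
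to be developed~\cite{KLM}. All of them stop at $\zeta^{LD}$, which can be
smaller than $\zeta^{SMIP}$.

The remaining gap can be closed by branching~\cite{CS}, by linear cuts when the
linking variables are binary~\cite{LL,ZAS,CL}, or by nonlinear
cuts~\cite{ACC,DX}. It can also be closed by nonlinear multipliers. Cifuentes,
Dey and Xu~\cite{CDX} do so for binary linking variables. Zhang and
Jiang~\cite{ZJ} prove convergence for mixed-integer first stages, with
constructions that assume complete continuous recourse. The standard iteration
bounds for multistage cutting-plane methods~\cite{Lan,ZS} cover the state space
and grow exponentially with its dimension; see~\cite{Lec} for recent work on the
dependence on the horizon. Many instances, however, have short proofs of
optimality, such as a small tree (see~\cite{DMX} for a random model) or a few
well-chosen cuts. A solver does not know these proofs in advance. We know of no
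published method whose number of scenario solves is bounded by a polynomial in
the length of the shortest one.

We give such a method, called \emph{multiplicative hedging} (MH). It keeps the
iteration structure of FW-PH: one MILP per scenario, a consensus step, and a
dual update driven by their disagreement. The multiplier of a scenario is
replaced by a weighting of a finite dictionary of functions, and the consensus
step becomes a first-stage MILP. We treat problems with $H+1$ stages, for which
one MILP is solved at each node. The results are as follows.
\begin{enumerate}
\item On any scenario tree, MH reaches the value of any certificate of total
length $B$ bits within $(4H+2)B+2$ iterations in expectation
(Theorem~\ref{ThmExact}). The magnitudes of the costs and probabilities do not
appear separately, and no recourse assumption is needed.
\item For Markovian uncertainty and a dictionary with values in $[0,\Delta]$, a
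second variant has expected error $O(H\Delta\bar B/k)$ after $k$ iterations,
plus a sampling term that can be made as small as desired
(Theorem~\ref{ThmRate}). Here $\bar B$ is the expected length of the certificate
along one path. In particular, bounded value functions that are uniformly
approximated by small ReLU networks need only polynomially many iterations, in
any state dimension (Corollary~\ref{CorNet}).
\item With bounded value functions, one fixed dictionary competes with the best
choice of rational piecewise affine cuts and, for two stages and binary $x$,
with the best branching tree (Proposition~\ref{PropCuts}). On trees with finite
state sets, a dictionary built from any deterministic decomposition protocol
competes with that protocol (Proposition~\ref{PropProtocol}).
\item For two stages, both iteration bounds are optimal among deterministic
methods in the worst case over dictionaries, up to a factor $O(\log|\SC|)$
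(Proposition~\ref{PropLower}).
\end{enumerate}
These are bounds on the number of subproblem solves. The subproblems of MH are
larger than those of FW-PH, and its sampling step calls an NP oracle.
Proposition~\ref{PropImpl} states both costs.

Several ingredients come from elsewhere. Raising some weights and removing
others is the mechanism of Littlestone's Winnow~\cite{Lit}, and Clarkson used
reweighting to find near-smallest separating polytopes~\cite{Cla}. Sampling
hypotheses with an NP oracle is from Bshouty et al.~\cite{BCGKT}. Examples that
link two unknown functions occur in invariant learning~\cite{ICE}, and learning
algorithms have been used to elicit valuations~\cite{LP}. Our certificate
inequalities are those of approximate linear programming~\cite{dFVR}, without
the restriction to a linear space. The passage between protocols and
certificates follows ideas from communication complexity~\cite{AUY,NS}. The new
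elements are the subproblem and the step sizes. The optimal value of the
subproblem both turns a list of untested functions into a valid bound and pays
for the weight that the dual update adds. The step sizes let this exchange pass
through $H$ stages with a loss only linear in $H$.

Section~\ref{SecBack} sets out the multistage model and its certificates.
Section~\ref{SecMH} states and analyzes MH. Section~\ref{SecComp} compares it
with other decomposition methods and proves the lower bound, and
Section~\ref{SecConc} lists open questions.

\section{Multistage Problems and Certificates}\label{SecBack}

\subsection{The model}

Stage $t=0,\dots,H$ has a finite node set $\N_t$, where $H\ge1$ and
$\N_0=\{r\}$. Let $\N:=\N_1\cup\dots\cup\N_H$. From $v\in\N_t$ the process moves
to $u\in\N_{t+1}$ with probability $p_{vu}$. Node $v$ is visited with
probability $p_v>0$, so that $p_u=\sum_vp_vp_{vu}$ and $\sum_{v\in\N}p_v=H$. A
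sum $\sum_up_{vu}(\cdot)$ runs over the successors of $v$ and is empty for
$v\in\N_H$. The nodes form a \emph{tree} if each node in $\N$ has one
predecessor. Stagewise independent data need only one node per stage and
realization.

States lie in a compact set $X\subset\R^n$. Each $v\in\N$ has a nonempty compact
set $K_v\subset X\times X\times\R_+$ of feasible triples $(x,z,\gamma)$, made of
an incoming state, an outgoing state and a cost. The root has a nonempty compact
set $K_r\subset X\times\R_+$ of pairs $(z,\gamma)$. Define
\begin{align*}
Q_v(x)&:=\inf\Big\{\gamma+\sum_up_{vu}Q_u(z)\st(x,z,\gamma)\in K_v\Big\},\\
\zeta^{SMIP}&:=\inf\Big\{\gamma+\sum_up_{ru}Q_u(z)\st(z,\gamma)\in K_r\Big\},
\end{align*}
with $\inf\emptyset=+\infty$. A bounded problem~\eqref{EqSMIP} is the case
$H=1$, $\N=\SC$, $K_r=X\times\{0\}$, after a constant is added to make the costs
nonnegative. Whenever we speak of MILPs, all data are rational and each $K_v$ is
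a projection of a bounded mixed-integer linear set. The iteration bounds use
only compactness.

\subsection{Certificates}

A family $h=(h_v)_{v\in\N}$ of functions $h_v:X\to\R_+$ is \emph{consistent} if
\begin{equation}\label{EqCons}
h_v(x)\le\gamma+\sum_up_{vu}h_u(z)
\qquad\text{for all }v\in\N,\ (x,z,\gamma)\in K_v .
\end{equation}
Its root objective and its value are
\[
\Phi_h(z,\gamma):=\gamma+\sum_up_{ru}h_u(z),\qquad
\zeta(h):=\inf_{(z,\gamma)\in K_r}\Phi_h(z,\gamma).
\]
Backward induction gives $h_v\le Q_v$, and hence $\zeta(h)\le\zeta^{SMIP}$. For
two stages, consistency just says that $h_s\le Q_s$ for every scenario.

A \emph{dictionary} for node $v$ is a finite family $\D_v$ of continuous
functions $X\to[0,\Delta]$ that includes the zero function. It comes with
positive weights $\pi_v(f)$, $f\in\D_v$, whose sum is at most one. A
\emph{certificate} is a consistent family with $h_v\in\D_v$ for all $v$. We put
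$|h_v|:=\log_2(1/\pi_v(h_v))$, and define the total and expected lengths
\[
B(h):=\sum_{v\in\N}|h_v|,\qquad \bar B(h):=\sum_{v\in\N}p_v|h_v| .
\]

Our main example is the \emph{program dictionary}. A program is a sequence of
gates. Each gate is either a rational affine combination of coordinates of $x$
and earlier gates, or the maximum of two earlier gates. The last gate is the
output. Thus programs are ReLU networks of arbitrary shape. Write them in a
prefix-free code, with indices, numerators and denominators in binary. Given
integers $b,\Delta\ge1$, the dictionary contains the function
$\min\{\Delta,\max\{0,P(x)\}\}$ for each program $P$ of length at most $b$, with
weight $2^{-\mathrm{length}(P)}$. We take $b$ large enough to encode zero.

Consistency survives approximation.

\begin{lemma}\label{LemShift}
Let $g$ be consistent with $g_v\le\Delta$, and let $|f_v-g_v|\le\eta$ on $X$ for
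all $v\in\N$. For $v\in\N_t$ put $h_v:=\max\{0,\,f_v-(2(H-t)+1)\eta\}$. Then $h$
is consistent, $h_v\le\Delta$, and $\Phi_h\ge\Phi_g-2H\eta$.
\end{lemma}
\begin{proof}
For $v\in\N_t$ we have
\[
g_v-2(H-t+1)\eta\ \le\ h_v\ \le\ \max\{0,\,g_v-2(H-t)\eta\}.
\]
By the left inequality at stage $t+1$, the right-hand side of~\eqref{EqCons} is
at least $g_v(x)-2(H-t)\eta$. It is also nonnegative, so~\eqref{EqCons} holds.
The left inequality at stage $1$ gives the bound on $\Phi_h$.
\end{proof}

The next statement shows that certificates have no duality gap. It is the usual
Lipschitz regularization argument (see~\cite{ACC,ZS}).

\begin{proposition}\label{PropNoGap}
For every real $\zeta<\zeta^{SMIP}$, the program dictionary with $b$ and
$\Delta$ large enough contains a certificate of value at least $\zeta$.
\end{proposition}
\begin{proof}
For integers $M\ge1$ define, backward in $t$,
\[
g^M_v(x):=\min\Big\{\gamma+M\|x-x'\|_1+\sum_up_{vu}g^M_u(z)
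\st(x',z,\gamma)\in K_v\Big\}.
\]
This family is consistent and Lipschitz continuous. We claim that $x^M\to x$
implies $\liminf_M g_v^M(x^M)\ge Q_v(x)$. If the lower limit is finite, pass to
a subsequence that attains it and on which the minimizers converge to some
$(x',z,\gamma)\in K_v$. The penalty term stays bounded, so $x'=x$. By backward
induction the limit is at least $\gamma+\sum_up_{vu}Q_u(z)\ge Q_v(x)$. The same
argument at the root gives $\liminf_M\zeta(g^M)\ge\zeta^{SMIP}$.

Fix $M$ with $\zeta(g^M)>\zeta$. Each $g_v^M$ is a uniform limit on $X$ of finite
maxima of functions $a_i-M\|x-x_i\|_1$ with rational data, and these maxima are
programs. Apply Lemma~\ref{LemShift} with a small rational $\eta$.
\end{proof}

Good certificates therefore exist, although they may be exponentially long. The
task is to exploit a short one without knowing it.

\section{The MH Method}\label{SecMH}

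The method measures by how much a function exceeds a cost, using one of two
rules:
\[
\psi(a):=\frac{\max\{a,0\}}{\Delta}\quad\text{(hinge rule)},\qquad
\psi(a):=\begin{cases}1,&a>0\\0,&a\le0\end{cases}\quad\text{(counting rule)}.
\]
In both cases $\psi(f(x)-\theta)\in[0,1]$ for $f\in\D_v$ and $\theta\ge0$. The
step sizes at stage $t$ are
\[
\rho_t:=\frac1{2(H-t)+2},\qquad\sigma_t:=\frac1{2(H-t)+1}.
\]
They are chosen so that
\begin{equation}\label{EqSteps}
(1-\rho_t)(1+\sigma_t)=1\quad(t\le H),\qquad
(1-\sigma_t)(1+\rho_{t+1})=1\quad(t<H).
\end{equation}
Algorithm~\ref{AlgMH} states the method. Ties are broken by any fixed rule.

\begin{algorithm}[t]
\caption{Multiplicative hedging.\label{AlgMH}}
\begin{algorithmic}[1]
\Function{MH}{$\psi$, $m$, $k_{\max}$}
\State $w_v\gets\pi_v$ for all $v\in\N$
\For{$k=1,\dots,k_{\max}$}
  \For{$t=H,\dots,1$, and in parallel for $v\in\N_t$}
    \State Draw $f^1,\dots,f^m\in\D_v$ independently, in proportion to $w_v$
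      \label{LineDraw}
    \State $\widehat G_v(x,\theta):=\frac1m\sum_{j=1}^m\psi(f^j(x)-\theta)$
    \State $(x_v,z_v,\gamma_v)\in\argmax_{(x,z,\gamma)\in K_v}
      \widehat G_v\big(x,\ \gamma+\sum_up_{vu}\ell_u(z)\big)$ \label{LineSub}
    \State $\theta_v\gets\gamma_v+\sum_up_{vu}\ell_u(z_v)$,\quad
      $\delta_v\gets\widehat G_v(x_v,\theta_v)$
    \State $\ell_v(x):=\min\{\theta\ge0\st\widehat G_v(x,\theta)\le\delta_v\}$
      \label{LineEll}
  \EndFor
  \State $(z_r,\gamma_r)\in\argmin_{(z,\gamma)\in K_r}\Phi_\ell(z,\gamma)$,\quad
     $\phi^k\gets\Phi_\ell(z_r,\gamma_r)$ \label{LineRoot}
  \For{$t=1,\dots,H$, $u\in\N_t$ and $f\in\D_u$}
    \State $a_u(f)\gets\sum_{v}(p_vp_{vu}/p_u)\,\psi\big(f(z_v)-\ell_u(z_v)\big)$
    \State $d_u(f)\gets\psi\big(f(x_u)-\theta_u\big)$
    \State $w_u(f)\gets w_u(f)\,\big(1+\rho_ta_u(f)\big)\big(1-\sigma_td_u(f)\big)$
      \label{LineUpd}
  \EndFor
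\EndFor
\State \textbf{return} $\max_k\phi^k$
\EndFunction
\end{algorithmic}
\end{algorithm}

Line~\ref{LineSub} finds the feasible point at which the sampled functions most
overestimate the cost. If $H=1$, $m=1$, and the hinge rule is used with an affine
function, it amounts to a Lagrangian subproblem from~\eqref{EqLag}.
Line~\ref{LineUpd} favors functions that are high at the decision $z_v$ of a
predecessor, and penalizes those that are too high at the node's own copy $x_u$.
The PH update $\omega_s\gets\omega_s+\rho(x_s-z)$ moves the linear model
$-\omega_s^\top x$ in the same direction. The weights are never stored, since
each can be recomputed from the recorded points. The weight of the zero function
never changes, so Line~\ref{LineDraw} is well defined.

Under the hinge rule,
\[
\ell_v(x)=\max\Big\{0,\ \max_{\emptyset\ne J\subseteq\{1,\dots,m\}}
\frac1{|J|}\Big(\sum_{j\in J}f^j(x)-m\Delta\delta_v\Big)\Big\},
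\]
so one solve validates $2^m-1$ cuts. Under the counting rule, $\ell_v(x)$ is the
$(m\delta_v+1)$-th largest of the numbers $f^j(x)$, or zero if $\delta_v=1$. In
both cases $\ell_v$ is continuous. The optima in Lines~\ref{LineSub}
and~\ref{LineRoot} are attained, because each objective is continuous or takes
finitely many values.

We also consider the deterministic \emph{full-list} version. It replaces
$\widehat G_v$ by its mean
\[
G_v(x,\theta):=\frac1{W_v}\sum_{f\in\D_v}w_v(f)\,\psi(f(x)-\theta),
\qquad W_v:=\sum_{f\in\D_v}w_v(f).
\]

As in FW-PH, the bound costs no additional subproblem.

\begin{proposition}\label{PropValid}
In every iteration and for every outcome of the sampling, $(\ell_v)_{v\in\N}$ is
consistent. Hence $\phi^k\le\zeta^{SMIP}$.
\end{proposition}
\begin{proof}
Let $(x,z,\gamma)\in K_v$ and $\theta=\gamma+\sum_up_{vu}\ell_u(z)\ge0$. By
Line~\ref{LineSub}, $\widehat G_v(x,\theta)\le\delta_v$. By Line~\ref{LineEll},
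$\ell_v(x)\le\theta$.
\end{proof}

\subsection{Convergence of MH}

We show that the total weight at a node hardly grows, while the weight of any
certificate grows whenever the bound falls short of its value.

For $x\in X$ and $\theta\ge0$, view $f\mapsto\psi(f(x)-\theta)$ as a vector
indexed by $\D_v$. Let $\Lambda$ be such that, for every $v$, some set of at most
$e^\Lambda$ of these vectors approximates all of them to within $1/m$ in the
maximum norm. Put
\[
\varepsilon_m:=(2\Lambda+4)/m,
\]
and put $\varepsilon_m:=0$ for the full-list version.

If $X$ is finite, a grid in $\theta$ shows that
$\Lambda=\ln|X|+\ln(m+1)$ works for the hinge rule. For the counting rule there
are at most $|X|(|\D_v|+1)$ distinct vectors, so $\Lambda$ can be chosen
independently of $m$. Proposition~\ref{PropImpl} covers general $X$.

Superscript $k$ denotes a quantity at the start of iteration $k$, and $\E_k$
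denotes expectation given the earlier iterations.

\begin{lemma}\label{LemMass}
For every $u\in\N$ and $k\ge1$, we have
$\E_k\big[W_u^{k+1}/W_u^k\big]\le1+\varepsilon_m$.
\end{lemma}
\begin{proof}
Let $u\in\N_t$, and drop the indices $u$ and $t$ from $G$, $\widehat G$, $\ell$,
$\delta$, $\rho$ and $\sigma$. Put $q_v:=p_vp_{vu}/p_u$, so that $\sum_vq_v=1$.
Since $(1+\rho a)(1-\sigma d)\le1+\rho a-\sigma d$ for $a,d\ge0$,
\begin{equation}\label{EqRatio}
W_u^{k+1}/W_u^k\le1+\rho\sum_vq_v\,G(z_v,\ell(z_v))-\sigma\,G(x_u,\theta_u).
\end{equation}
By construction,
\begin{equation}\label{EqBalance}
\widehat G(z_v,\ell(z_v))\le\delta=\widehat G(x_u,\theta_u)
\qquad\text{for every predecessor }v.
\end{equation}
In the full-list version $\widehat G=G$, and the claim follows from
$\rho\le\sigma$.

For the sampled version, note that $e^{\lambda y}\le1+(e^\lambda-1)y$ for
$y\in[0,1]$ and every real $\lambda$. Hence, at each fixed $(x,\theta)$,
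\[
\E_k\exp\big(m[\lambda\widehat G(x,\theta)-(e^\lambda-1)G(x,\theta)]\big)\le1 .
\]
Sum this over the approximating set and apply Jensen's inequality. The expected
maximum of the bracket over that set is then at most $\Lambda/m$. Passing to all
$(x,\theta)$ gives
\begin{equation}\label{EqSup}
\E_k\sup_{x,\theta}\big[\lambda\widehat G-(e^\lambda-1)G\big]
\le\frac{\Lambda+|\lambda|+|e^\lambda-1|}{m}.
\end{equation}
Now take $\lambda:=\ln(1+\sigma)\in(0,\ln2]$. Then $e^\lambda-1=\sigma$, and
$e^{-\lambda}-1=-\rho$ by~\eqref{EqSteps}. Applied with $\lambda$ and with
$-\lambda$, inequality~\eqref{EqSup} shows that each of
\[
Z_+:=\sup_{x,\theta}[\lambda\widehat G-\sigma G],\qquad
Z_-:=\sup_{x,\theta}[\rho G-\lambda\widehat G]
\]
has conditional mean at most $(\Lambda+2)/m$. By~\eqref{EqBalance},
\[
\rho\,G(z_v,\ell(z_v))\le\lambda\delta+Z_-,\qquad
-\sigma\,G(x_u,\theta_u)\le-\lambda\delta+Z_+ .
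\]
So the right-hand side of~\eqref{EqRatio} is at most $1+Z_-+Z_+$.
\end{proof}

The suprema matter here: the points $z_v$ are chosen after the sample at $u$ is
drawn, and they depend on it.

Now fix a certificate $h$. Let $(z_r^k,\gamma_r^k)$ be the root solution found in
iteration $k$, and put
\[
e^k:=\psi\big(\Phi_h(z_r^k,\gamma_r^k)-\phi^k\big).
\]
Put $\mu_v:=p_v$ under the hinge rule and $\mu_v:=1$ under the counting rule. A
member of $h$ can lose weight, because $\theta_v$ is computed from the current
functions $\ell_u$ and not from $h_u$. The next lemma shows that the following
stage always makes up for such a loss.

\begin{lemma}\label{LemGain}
Suppose that the hinge rule is used, or that the counting rule is used on a
tree. Then the weights $w^k_v(h_v)$ stay positive, and in every iteration
\[
\sum_{v\in\N}\mu_v\ln\frac{w_v^{k+1}(h_v)}{w_v^k(h_v)}\ \ge\ \frac{e^k}{2H+1}.
\]
\end{lemma}
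\begin{proof}
For $1\le t\le H$ put
\[
\alpha_t:=\sum_{v\in\N_t}\mu_va_v(h_v),\qquad
\beta_t:=\sum_{v\in\N_t}\mu_vd_v(h_v),
\]
and put $\beta_0:=e^k$. For $v\in\N_H$, consistency gives
$h_v(x_v)\le\gamma_v=\theta_v$, so $d_v(h_v)=0$. Since $\sigma_t<1$ for $t<H$,
all the weights $w_v(h_v)$ stay positive.

For $v\in\N_t$ with $1\le t<H$, consistency gives
\begin{equation}\label{EqPass}
h_v(x_v)-\theta_v\le\sum_up_{vu}\big(h_u(z_v)-\ell_u(z_v)\big).
\end{equation}
At the root, the right-hand side of~\eqref{EqPass} equals
$\Phi_h(z_r,\gamma_r)-\phi^k$. We claim that
\begin{equation}\label{EqChain}
\beta_t\le\alpha_{t+1}\qquad(0\le t<H).
\end{equation}
The hinge is convex and nondecreasing. Applying it to~\eqref{EqPass},
multiplying by $p_v$ and summing over $v\in\N_t$ gives~\eqref{EqChain}. Under the
counting rule, a positive left-hand side in~\eqref{EqPass} forces a positive term
on the right. Thus $a_u(h_u)=1$ for some successor $u$ of $v$. Different nodes of
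a tree have different successors, so~\eqref{EqChain} holds again.

Let $\kappa_t:=\ln(1+\rho_t)$. By concavity of the logarithm
and~\eqref{EqSteps}, for $y\in[0,1]$,
\[
\ln(1+\rho_ty)\ge\kappa_ty,\qquad
\ln(1-\sigma_ty)\ge-\kappa_{t+1}y\quad(t<H).
\]
The sum in the lemma is therefore at least
\[
\sum_{t=1}^H\kappa_t\alpha_t-\sum_{t=1}^{H-1}\kappa_{t+1}\beta_t
\ \ge\ \kappa_1\alpha_1\ \ge\ \kappa_1e^k .
\]
Finally, $\kappa_1=\ln(1+1/(2H))\ge1/(2H+1)$.
\end{proof}

The two lemmas combine through the potential
\[
\Psi^k:=\sum_{v\in\N}\mu_v\ln\frac{W_v^k}{w_v^k(h_v)} .
\]
It is nonnegative, and $\Psi^1\le\sum_v\mu_v|h_v|$. Using $\ln y\le y-1$ with
Lemma~\ref{LemMass}, and then Lemma~\ref{LemGain}, we obtain
\begin{equation}\label{EqPot}
\E_k\Psi^{k+1}\le\Psi^k-\frac{\E_ke^k}{2H+1}+\varepsilon_m\sum_{v\in\N}\mu_v .
\end{equation}
The certificate enters only the analysis, so the following theorems hold for all
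certificates at once.

\begin{theorem}\label{ThmExact}
Let the nodes form a tree. Run MH with the counting rule, $k_{\max}=\infty$ and
\[
m\ge2(2H+1)\,|\N|\,(2\Lambda+4).
\]
For any certificate $h$, the first iteration $\tau$ with $\phi^\tau\ge\zeta(h)$
satisfies
\[
\E\,\tau\le(4H+2)\,B(h)+2 .
\]
For the full-list version, $\tau\le(2H+1)B(h)+1$.
\end{theorem}
\begin{proof}
If $k<\tau$, then $\phi^k<\zeta(h)\le\Phi_h(z_r^k,\gamma_r^k)$, so $e^k=1$. Fix an
integer $N$ and let $\tau':=\min\{\tau,N\}$. The event $\{\tau'\ge k\}$ is
determined by the iterations before $k$. Multiply~\eqref{EqPot} by its indicator,
take expectations, and sum over $k$. Since $\Psi\ge0$,
\[
\E\tau'-1\le\E\sum_{k\le\tau'}e^k
\le(2H+1)\big(B(h)+\varepsilon_m|\N|\,\E\tau'\big)
\le(2H+1)B(h)+\tfrac12\E\tau' .
\]
Rearrange and let $N\to\infty$. In the full-list version the term with
$\varepsilon_m$ is absent and nothing is random.
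\end{proof}

\begin{theorem}\label{ThmRate}
Run MH with the hinge rule, on any node structure. For any certificate $h$,
\[
\frac1{k_{\max}}\sum_{k=1}^{k_{\max}}
\E\max\big\{0,\,\Phi_h(z_r^k,\gamma_r^k)-\phi^k\big\}
\le(2H+1)\,\Delta\Big(\frac{\bar B(h)}{k_{\max}}+H\varepsilon_m\Big).
\]
The same quantity bounds $\zeta(h)-\E\max_k\phi^k$.
\end{theorem}
\begin{proof}
Take expectations in~\eqref{EqPot} and sum over $k$, using $\sum_v\mu_v=H$,
$\Psi^1\le\bar B(h)$ and $\Psi\ge0$. Multiplying by $(2H+1)\Delta/k_{\max}$ gives
the inequality. The last claim follows from $\Phi_h\ge\zeta(h)$ on $K_r$.
\end{proof}

Expected error $\epsilon$ therefore needs $O(H\Delta\bar B(h)/\epsilon)$
iterations, with $m$ of order $H^2\Delta(\Lambda+1)/\epsilon$. Neither number
depends directly on the number of scenarios. If the certificate approximates the
value functions everywhere, the first-stage decisions are good as well. The true
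cost of a root decision is $\Phi_Q$, where $Q=(Q_v)_{v\in\N}$.

\begin{corollary}\label{CorNet}
Suppose that each $Q_v$ is at most $\Delta$ on $X$, and is within $\eta=2^{-j}$
on $X$ of a program of length at most $b_0$, where $j\ge0$ is an integer. Run MH
with the hinge rule and the program dictionary, for a suitable
$b=b_0+O(j+\log(Hb_0))$. If $k$ is drawn uniformly from $\{1,\dots,k_{\max}\}$,
then $\phi^k\le\zeta^{SMIP}\le\Phi_Q(z_r^k,\gamma_r^k)$ and
\[
\E\big[\Phi_Q(z_r^k,\gamma_r^k)-\phi^k\big]
\le2H\eta+(2H+1)H\Delta\Big(\frac b{k_{\max}}+\varepsilon_m\Big).
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{LemShift} with $g=Q$. The shift adds one gate to each program.
We obtain a certificate with $\bar B(h)\le Hb$ and $\Phi_Q\le\Phi_h+2H\eta$. Now
apply Theorem~\ref{ThmRate}.
\end{proof}

The approximating programs need not be known, and the value functions need not
be convex.

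\subsection{The cost of an iteration}

We use the following theorem of Bellare, Goldreich and Petrank~\cite{BGP}. For
any polynomial-time relation with polynomially long witnesses, and any input
that has a witness, an exactly uniform witness can be generated in expected
polynomial time with an NP oracle.

\begin{proposition}\label{PropImpl}
Let the data be rational, let $X$ lie in a cube of side $R\ge1$, and use the
program dictionary with length bound $b$.
\begin{enumerate}
\item One may take $\Lambda=O(n(b+\log(mR)))$ for the hinge rule and
$\Lambda=O(nb)$ for the counting rule.
\item Lines~\ref{LineSub} and~\ref{LineRoot} are MILPs. Each contains the
constraints of a single set $K_v$, together with $O(mb)$ further variables and
constraints for $v$ and for each of its successors.
\item Each draw in Line~\ref{LineDraw} can be made with an NP oracle, in expected
time polynomial in $b$ and in the encoding length of the probabilities and the
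recorded iterates. It does not use the sets $K_v$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. A gate written with $i$ bits multiplies the largest Lipschitz constant so far,
for the maximum norm, by at most $2^i$. So every dictionary function is
$2^b$-Lipschitz. For the hinge rule, choose one point of $X$ in each cell of a
grid of side $\Delta2^{-b}/(2m)$ that meets $X$, and use a grid of spacing
$\Delta/m$ for $\theta\in[0,\Delta]$. This gives the first bound.

For the counting rule, fix a program and a branch at each of its maximum gates.
Every gate is then affine in $x$. Over all programs and branches, the comparisons
at the gates, and those of the output with $0$, $\Delta$ and $\theta$, define
$2^{O(b)}$ hyperplanes in the space of $(x,\theta)$. The vector
$(\psi(f(x)-\theta))_f$ is constant on each face of this arrangement, and there
are $2^{O(nb)}$ faces.

2. All gate values are bounded, so each maximum gate has the usual exact
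formulation with one binary variable. Both objectives are monotone in the numbers
$\ell_u(z)$. We may therefore replace these by variables $\vartheta_u\ge0$ with
$\widehat G_u(z,\vartheta_u)\le\delta_u$, and reset them to $\ell_u(z)$ after the
solve. For the hinge rule this constraint is linear in the values $f^j(z)$, with
$m$ auxiliary variables. For the counting rule it says that at most $m\delta_u$
of the inequalities $f^j(z)\le\vartheta_u$ are dropped, which takes $m$ binary
variables.

The objective of Line~\ref{LineSub} takes $m$ further binary variables. Under the
counting rule it involves strict inequalities. Once the bounded integer variables
are fixed, these belong to a rational linear system. If that system is feasible,
it is feasible with a margin whose encoding length is polynomially
bounded~\cite[Chapter~10]{Sch}. A single such margin therefore gives an exact
MILP.

3. The weight $w_v(f)$ is a rational number that can be computed in polynomial
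time from $f$ and the record. Choose a polynomially bounded $P$ such that
$2^Pw_v(f)\ge1$ whenever $w_v(f)>0$. Generate a uniform pair $(f,i)$ with
$1\le i\le\lceil2^Pw_v(f)\rceil$. Accept $f$ with probability
$2^Pw_v(f)/\lceil2^Pw_v(f)\rceil\ge1/2$, and otherwise repeat.
\end{proof}

\section{Comparison with Other Decomposition Methods}\label{SecComp}

In this section we assume that $Q_v\le\Delta$ on $X$ for all $v\in\N$.

\subsection{Cuts and branching}

A \emph{cut collection} gives each node finitely many functions, called cuts. We
require each cut at $v$ to be valid for the problem at $v$ when every successor's
value function is replaced by the maximum of zero and that successor's cuts. The
bound of the collection is the optimal value of the root problem under the same
replacement. This is what nested Benders methods produce when optimality cuts
are generated node by node, whether the cuts are of Benders, integer L-shaped,
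Lagrangian, reverse norm or ReLU type~\cite{LL,ZAS,ACC,DX}.

For two stages and $X\subseteq\{0,1\}^n$, a \emph{dual decomposition
tree}~\cite{CS} branches on first-stage variables. At each nonempty leaf $X^i$ it
has multipliers $\omega^i_s$ with $\sum_sp_s\omega^i_s=0$. Its bound is
$\min_i\sum_sp_s\phi^i_s$, where
$\phi_s^i:=\min_{x\in X^i}\{Q_s(x)+(\omega^i_s)^\top x\}$.

\begin{proposition}\label{PropCuts}
Consider either a cut collection with at most $M$ cuts per node, each given by a
program of at most $b_0$ bits, or a dual decomposition tree with $M$ leaves, in
which each $(\phi_s^i,\omega_s^i)$ takes at most $b_0\ge n$ bits. For a suitable
$b=O(Mb_0\log(2Mb_0))$, the program dictionary contains a certificate whose value
is at least the bound of the collection or tree.
\end{proposition}
\begin{proof}
For a cut collection, let $h_v$ be the maximum of zero and the cuts at $v$. The
validity requirement is~\eqref{EqCons}, and $h_v\le Q_v\le\Delta$.

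For a tree, let $\nu_i(x)$ be the number of fixings of leaf $i$ that $x$
violates. This is an affine function of a binary vector. Put
\[
h_s(x):=\max\Big\{0,\ \max_i\big[\phi_s^i-(\omega^i_s)^\top x
-(|\phi_s^i|+\|\omega^i_s\|_1)\,\nu_i(x)\big]\Big\}.
\]
The $i$-th bracket is at most $Q_s$ on $X^i$, and at most zero on
$X\setminus X^i$. So $h$ is consistent. For $z\in X^i$ we have
$\sum_sp_sh_s(z)\ge\sum_sp_s\phi_s^i$. In both cases $h_v$ is a maximum of at
most $M+1$ short programs, and the logarithm accounts for the gate indices.
\end{proof}

The tree with one leaf gives the bound~\eqref{EqLag} computed by FW-PH. More
generally, let $M$ be the size of the \emph{best} collection or tree for a given
bound. Up to logarithmic factors, MH reaches that bound on a scenario tree in
$O(H|\N|Mb_0)$ expected iterations. It comes within $\epsilon$ of it, on any node
structure, in $O(H^2Mb_0\Delta/\epsilon)$ iterations. It does so without a
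branching rule or a cut selection rule.

MH can also be exponentially faster, in iterations, than every method based on
affine cuts. Take two equally likely scenarios on $X=\{0,1\}^n$. Let $Q_1(x)$ be
the parity of $x$ and $Q_2:=1-Q_1$, so that $\zeta^{SMIP}=1/2$. If two distinct
points have the same parity, exchanging a coordinate in which they differ gives
two points of the other parity with the same sum. Hence an affine function below
$Q_1$ or $Q_2$ is positive at no more than one point. Any positive bound needs
$2^n$ affine cuts or, by the proof above, $2^{n-1}$ leaves. Parity is a program
of $O(n\log n)$ bits, so MH reaches $1/2$ in $O(n\log n)$ expected iterations.

\subsection{Arbitrary decomposition protocols}

Let the nodes form a tree and let $X$ be finite. Suppose that each $K_v$,
including $K_r$, is chosen from a known family, and that all combinations of
choices are admissible and satisfy $Q_v\le\Delta$. In a \emph{decomposition
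protocol}, each node knows only its own set. It exchanges messages with its
predecessor and successors in synchronous rounds, and it may perform any
deterministic computation on its data. The root eventually stops and announces a
number, which must be at most $\zeta^{SMIP}$ on every admissible instance. Let
$\tau_v$ be the record of all rounds on the edge entering $v$, written in a
prefix-free code, and let $B_v$ be its length.

\begin{proposition}\label{PropProtocol}
For every decomposition protocol and every $b$, there are dictionaries with the
following property. On every instance with $\max_vB_v\le b$, there is a
certificate $h$ with $|h_v|\le B_v+1$ whose value is at least the announced
bound.
\end{proposition}
\begin{proof}
Say that data $I$ for the subtree at $v$ \emph{fit} a record $\tau$ if, on
receiving the downward messages of $\tau$, this subtree returns the upward
messages of $\tau$. For each record of length at most $b$ that some data fit,
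put
\[
h_{v,\tau}(x):=\inf\{Q_v^I(x)\st I\text{ fits }\tau\},
\]
with weight $2^{-\mathrm{length}(\tau)-1}$. Add the zero function with weight
$1/2$.

For a given instance take $h_v:=h_{v,\tau_v}$. Keep the true set $K_v$, and
replace the subtree at each successor $u$ by any data $I_u$ that fit $\tau_u$. By
induction on the rounds, $v$ receives and sends the same messages as before. The
combined data therefore fit $\tau_v$, and
\[
h_v(x)\le\gamma+\sum_up_{vu}Q_u^{I_u}(z)\qquad\text{for }(x,z,\gamma)\in K_v .
\]
Taking the infimum over each $I_u$ gives~\eqref{EqCons}. At the root, the same
replacement leaves the announced bound unchanged. That bound is therefore at most
$\gamma+\sum_up_{ru}Q_u^{I_u}(z)$ for every $(z,\gamma)\in K_r$. Taking infima
again shows that it is at most $\zeta(h)$.
\end{proof}

By Theorem~\ref{ThmExact}, a bound that any such protocol proves with $B$ bits of
communication is reached by MH in $O(H(B+|\N|))$ expected iterations. The
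protocol may inspect the recourse models in any way, while MH only optimizes over
them. These dictionaries depend on the protocol and need not consist of short
programs, so Proposition~\ref{PropImpl} does not apply to them.

\subsection{A lower bound}

Consider two-stage methods that reach the scenarios only through calls of the
following kind. The method names a scenario $s$ and any function $F(x,\gamma)$
that is nonincreasing in $\gamma$. It receives a maximizer $x$ of $F(x,Q_s(x))$,
together with $Q_s(x)$. This includes Lagrangian subproblems, subproblems with
arbitrary penalties or branching restrictions, and Line~\ref{LineSub}.

\begin{proposition}\label{PropLower}
Let $S\ge2$ and $k\ge1$. There are a class of two-stage instances with $S$
scenarios, and a dictionary, with the following property. For every deterministic
method that makes at most $kS$ calls and returns valid bounds on this class, some
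instance has a certificate $h$ with
\[
B(h)\le(2k+1)\log_2(eS),
\]
while the returned bound is below $\zeta(h)$ by at least
\[
\frac{\Delta\,\bar B(h)}{(2k+1)\log_2(eS)}>0 .
\]
\end{proposition}
\begin{proof}
Let $X=\{1,\dots,R\}$ with $R=2k+1$, and let $p_s=1/S$. The instances are
$Q_s=\Delta\mathbf 1_{A_s}$ for arbitrary sets $A_s\subseteq X$. The dictionary
consists of all functions $\Delta\mathbf 1_A$, with weights
$S^{-|A|}(1-1/S)^{R-|A|}$. Calls return the smallest maximizer.

We answer calls while marking pairs $(s,x)$ with the value $0$ or $\Delta$.
Unmarked pairs are treated as $0$. Given a call to $s$, find the smallest
maximizer $x$. If $(s,x)$ is unmarked and the other $S-1$ pairs at $x$ are marked
$0$, mark it $\Delta$ and repeat the search. Otherwise return $x$, marking the
pair $0$ if it was unmarked. Each answer stays correct however the unmarked pairs
are later filled in, because raising a cost can only lower $F$ at a point that
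was not returned.

Each call creates at most one zero mark, and $kS<R(S-1)$. So at the end some
point has fewer than $S-1$ zero marks, and hence no mark $\Delta$. Filling all
unmarked pairs with $0$ gives an instance of value $0$. The returned bound is
therefore at most $0$.

No point has $S$ zero marks or two marks $\Delta$. We can thus also fill in the
pairs so that $A_1,\dots,A_S$ partition $X$. On this instance the method behaves
identically. The certificate $h_s=Q_s$ has value $\Delta/S$, and
\[
S\bar B(h)=B(h)=R\log_2S+R(S-1)\log_2\frac S{S-1}\le R\log_2(eS).
\]
Both claims follow.
\end{proof}

For $H=1$, the deterministic full-list version reaches $\zeta(h)$ within
$3B(h)+1$ iterations under the counting rule. Under the hinge rule its error
after $k$ iterations is at most $3\Delta\bar B(h)/k$.
Proposition~\ref{PropLower} matches both bounds up to a factor $O(\log S)$.

\section{Conclusions and future work}\label{SecConc}

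The iteration budget of FW-PH, one MILP per scenario with a valid bound each
time, is enough for much more than the Lagrangian dual once the MILP may examine
a list of candidate functions. The number of iterations is then linear in the
length of the shortest certificate for the desired bound. This holds for
mixed-integer states and, with one MILP per node, for any number of stages.

Three limitations should be kept in view. A shortest certificate can be
exponentially long. The enlarged subproblems can be harder than Lagrangian ones,
and the consensus step is itself a MILP. Exact sampling from the weights uses an
NP oracle. We therefore make no claim about running time, and we have not tested
the method numerically.

Proposition~\ref{PropValid} holds for any list of functions, however it is
produced. This suggests experiments in which the lists come from stored cuts or
from fitted networks, since the bounds would remain valid. On the theoretical
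side, we do not know whether the factor $H$ in Theorems~\ref{ThmExact}
and~\ref{ThmRate} is necessary, or how short the lists can be made. It would also
be useful to identify dictionaries for which the sampling can be done in
polynomial time.

\end{document}
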